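# On the Optimal Look-Ahead in IS Simulation of Markov Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal chain for importance sampling (IS) of a Markov sample average is the twisted chain, which depends on the whole state space through an eigenvector. We study how much of its variance exponent must be lost, in the worst case over chains with at most $K$ states, when the simulation knows the rate function but sees only $r$ steps around its position. For reversible problems, a chain built from a Chebyshev polynomial loses at most $\log\cosh\frac{\log 4K}{2r}$. For $r\to\infty$ and $r=K^{o(1)}$, this is asymptotically optimal among deterministic Markov rules that ignore the names of the states. Among all Markov rules it is then optimal up to a constant factor, and up to 4% when $r/\log K\to\infty$. Without reversibility, and for $r=K^{o(1)}$, the best Markov rule loses $(1+o(1))\log K$, which the uniform choice of a successor already guarantees. Rules that use the time and remember between $r$ and $K^{o(1)}$ steps have optimal loss $(1+o(1))(\log K)/r$.**

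***Index Terms*—Chebyshev polynomial, importance sampling simulation, Kullback–Leibler (KL) divergence, look-ahead, twisted Markov chain.**

## I. Introduction

Importance sampling (IS) estimates the probability of a rare event by simulating another distribution and weighting the samples by the likelihood ratio. For the sample average of a finite Markov chain, the best simulation Markov chain is the twisted Markov chain (TMC) [2], [3]. Nakagawa [14] gave a short proof of this fact and expressed the degradation of any other chain, that is, its loss in the variance exponent, by KL divergences.

The TMC requires the Perron eigenvector of a matrix indexed by all the states. In a large model, this vector is replaced by a few steps of look-ahead [12] or approximated by a power method [6]. For the maximal-entropy random walk, which is a special TMC, Sinatra *et al.* [15] argued that local information gives a good approximation on many networks. The degradation of [14] turns this into an extremal question: how small can it be made when the simulation sees only $r$ steps around its position? We know of no earlier worst-case answer.

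We obtain the following values for the least worst-case degradation over chains with at most $K$ states, where $r\to\infty$ and $r=K^{o(1)}$.

| Problems | Simulation | Degradation |
|---|---|---|
| all | Markov chain | $(1+o(1))\log K$ |
| all | clock, and memory between $r$ and $K^{o(1)}$ steps | $(1+o(1))\frac{\log K}{r}$ |
| reversible | Markov chain | of order $\log\cosh\frac{\log K}{2r}$ |

In the last row, the constant is exactly 1 for deterministic rules that ignore the names of the states, a class that contains the usual look-ahead. For arbitrary Markov rules it is 1 along suitable sequences $(K,r)$, and at least $0.96$ when the degradation tends to zero. Thus, in this range, a small degradation $\varepsilon$ takes a radius of about $(\log K)/\sqrt{8\varepsilon}$.

Several of our tools come from other subjects. Chebyshev polynomials were used to relate spectra and distances in [4], [5]. The orders $(\log K)/r$ and $((\log K)/r)^2$ occur in eigenvalue estimation by the power and Lanczos methods [11]. Those bounds concern a Rayleigh quotient, whereas we need a positive vector that satisfies an inequality at every state. Our reversible examples rest on the spectral radius of regular trees [10], which is extremal for their growth rate [8], and on the indistinguishability of local neighborhoods, as in [13]. One nonreversible example uses Behrend's spheres [1] to force unique paths, as in [9]. Sampling by blocks is used in [7].

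## II. Importance Sampling Simulation with Look-Ahead

Let $P_0$ be an irreducible Markov chain on $\Omega\subset\{1,\dots,K\}$, with stationary distribution $p_0$. An *edge* is a pair $(x,y)$ with $P_0(y|x)>0$. Let $f$ be an integer-valued function on the edges, and let $E_{P_0}[f]<c<\max_P E_P[f]$, where $P$ ranges over the stationary chains that move along edges. We call $(P_0,f,c)$ a *problem*. Its target event is

$$A_n=\Big\{x^n\in\Omega^n \,\Big|\, \sum_{i=1}^{n-1}f(x_i,x_{i+1})>c(n-1)\Big\}.$$

Let $\lambda_t$ be the Perron eigenvalue of $(P_0(y|x)e^{tf(x,y)})$. The supremum $I(c)=\sup_t(ct-\log\lambda_t)$ is attained at some $t^*>0$. Write

$$M(x,y)=P_0(y|x)e^{t^*f(x,y)},\qquad \lambda=\lambda_{t^*}.$$

A simulation distribution $Q$ starts from $p_0$ and moves along edges. It gives each available edge a positive probability, which may depend on the past. The second moment of one IS sample and the *degradation* are

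$$\mu_n(Q)=\sum_{x^n\in A_n}\frac{P_0(x^n)^2}{Q(x^n)},\qquad \Delta(Q)=2I(c)+\limsup_{n\to\infty}\frac1n\log\mu_n(Q).$$

*Theorem 1 (see [2], [3], [14]):* We have $-\frac1n\log P_0(A_n)\to I(c)$, and hence $\Delta(Q)\ge0$. A Markov chain $Q$ has $\Delta(Q)=0$ if and only if it is the TMC $M(x,y)w(y)/(\lambda w(x))$, where $w$ is the right Perron eigenvector of $M$. □

By the definition of $A_n$,

$$\mu_n(Q)\le e^{-2t^*c(n-1)}\sum_{x^n}\frac{p_0(x_1)^2\prod_{i<n}M(x_i,x_{i+1})^2}{Q(x^n)}.\tag{1}$$

Distances in $\Omega$ are measured along edges, ignoring their directions. The *$r$-view* of $x$ consists of all edges with an endpoint at distance at most $r-1$ from $x$, together with the names of their endpoints and their values of $P_0$ and $f$. In particular, it contains every path of $r$ steps from $x$.

A *rule of radius $r$* assigns a simulation distribution to each problem. It may always use $K$, $r$, $c$, and the whole function $t\mapsto\lambda_t$. We distinguish three classes by what else it may use.

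1. A *Markov rule* computes $Q(\cdot|x)$ from $x$ and its $r$-view.
2. A Markov rule is *name-free* if it is deterministic and $Q(y|x)$ depends only on the isomorphism type of the tree of all paths of at most $r$ steps from $x$, with the step $(x,y)$ marked. Each step is labeled by its values of $P_0$ and $f$ in both directions, but the states are not labeled.
3. A rule *of order $m$* computes the next transition from the time, the last $m$ states, and their $r$-views.

Rules of classes 1 and 3 may use a random seed, common to all states and independent of the problem. In that case $\Delta$ is replaced by its mean. Computation is not restricted.

A problem is *reversible* if $P_0$ is reversible and $f(x,y)-f(y,x)=\phi(x)-\phi(y)$ for some function $\phi$. For reversible $P_0$, this covers every symmetric $f$ and every $f$ that depends on one state. It also covers every $f$ on a birth–death chain.

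Taking the infimum over rules of radius $r$ of the supremum of $\Delta$ over problems, we define

- $\Delta_{\rm rev}(K,r)$ for Markov rules and reversible problems,
- $\Delta^\circ_{\rm rev}(K,r)$ for name-free rules and reversible problems,
- $\Delta_{\rm Mar}(K,r)$ for Markov rules and all problems,
- $\Delta_m(K,r)$ for rules of order $m$ and all problems.

## III. The Optimal Look-Ahead for Reversible Problems

### A. Chebyshev-Twisted Markov Chain

For a reversible problem, $\nu=p_0e^{-t^*\phi}$ satisfies $\nu(x)M(x,y)=\nu(y)M(y,x)$. Hence

$$B(x,y)\equiv\frac{\sqrt{M(x,y)M(y,x)}}{\lambda}=\sqrt{\frac{\nu(x)}{\nu(y)}}\,\frac{M(x,y)}{\lambda}\tag{2}$$

is a nonnegative symmetric matrix of spectral norm 1. For a positive vector $h$, define the Markov chain

$$Q_h(y|x)=\frac{B(x,y)h(y)}{(Bh)(x)}.$$

Let $T_r$ be the Chebyshev polynomial of degree $r$. It satisfies $|T_r|\le1$ on $[-1,1]$ and $T_r(\cosh u)=\cosh ru$. For $z>1$, let

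$$F_{r,z}(u)=\frac{T_r(z)-T_r(u)}{z-u},$$

a polynomial of degree $r-1$. The *Chebyshev-twisted chain* is $Q_h$ with

$$h=F_{r,z}(B)\mathbf 1,\qquad z=\cosh\frac{\log 4K}{2r}.\tag{3}$$

The positivity of $h$ is shown in Theorem 2.

### B. Lemmas for the Degradation

*Lemma 1:* Suppose that $z>1$ and that $(z-B)h$ has positive entries. Then $h$ is positive and $\Delta(Q_h)\le\log z$. □

*Proof:* Positivity follows from $(z-B)^{-1}=\sum_{j\ge0}z^{-j-1}B^j$. Since $Bh\le zh$, (2) gives

$$\frac{M(x,y)^2}{Q_h(y|x)}\le\lambda^2z\,B(x,y)\,\frac{\nu(y)/h(y)}{\nu(x)/h(x)}.$$

The last factor telescopes along a path, and $\|B\|=1$. So the sum in (1) is $O((\lambda^2z)^n)$. □

All our lower bounds use problems in which $f$ takes only the values $0$ and $-1$, and both occur. Then $\lambda_\infty=\lim_{t\to\infty}\lambda_t$ is the spectral radius of $P_0$ restricted to the edges with $f=0$. A *test chain* is a stationary Markov chain $P$, possibly reducible, that uses only these edges. Put

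$$D(P\|Q)=\limsup_{n\to\infty}\frac1nE_P\log\frac{P(X^n)}{Q(X^n)}.$$

For a Markov chain $Q$, this is the usual KL divergence $\sum_{x,y}P(x,y)\log\frac{P(y|x)}{Q(y|x)}$, where $P(x,y)$ is the joint probability.

*Lemma 2:* Consider a finite family of such pairs $(P_0,f)$, each with a test chain $P$. Suppose that the function $t\mapsto\lambda_t$ and the number $D_0=D(P\|P_0)$ are common to the family. Suppose that, for every deterministic rule of a given class and every $c$, the average of $D(P\|Q)$ over the family is at least $D_1$. Then every rule of the class has worst-case degradation at least

$$D_1-2D_0-2\log\lambda_\infty.\tag{4}$$

□

*Proof:* Let $E_{P_0}[f]<c<0$. Every path of $P$ lies in $A_n$, so Jensen's inequality gives

$$\log\mu_n(Q)\ge E_P\log\frac{P_0(X^n)^2}{Q(X^n)P(X^n)}.$$

Thus $\Delta(Q)\ge2I(c)-2D_0+D(P\|Q)$. This is the calculation of [14, eq. (28)], with a test chain in place of the TMC. Average over the family, and then over the seed if there is one. Finally, use $I(c)\ge ct-\log\lambda_t$, let $c\uparrow0$, and let $t\to\infty$. □

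*Lemma 3:* Let $P_0$ be the simple random walk on a connected graph whose vertices lie in levels $0,\dots,R$. Let $f=-1$ on the edges that touch level $R$, and $f=0$ elsewhere.

i) If $w>0$ and $P_0w\le\beta w$ at all vertices of level less than $R$, then $\lambda_\infty\le\beta$.

ii) Let $\psi\ge0$ vanish on level $R$ and be positive at both ends of some edge. Then the chain with joint probabilities $P(x,y)\propto\psi(x)\psi(y)$ on the edges is a test chain, and $D(P\|P_0)\le-\log\rho(\psi)$, where

$$\rho(\psi)=\frac{\sum 2\psi(x)\psi(y)}{\sum(\psi(x)^2+\psi(y)^2)}$$

with both sums taken over undirected edges. □

*Proof:* Deleting the edges with $f=-1$ gives a nonnegative matrix that maps $w$ to a vector at most $\beta w$. This proves i). For ii), let $Z$ be the numerator of $\rho(\psi)$ and let $p$ be the marginal of $P$. By the symmetry of $P(x,y)$ and Jensen's inequality,

$$D(P\|P_0)=\sum_xp(x)\log\frac{\deg(x)\psi(x)^2}{Zp(x)}\le\log\frac{\sum_x\deg(x)\psi(x)^2}{Z}.$$

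□

We will also use two elementary facts:

$$\sum_{g=0}^{G-1}\sin\Big(\frac{\pi g}G+a\Big)\sin\Big(\frac{\pi g}G+b\Big)=\frac G2\cos(a-b),\qquad G\ge2,\tag{5}$$

$$\log\cosh(au)\ge a^2\log\cosh u,\qquad 0\le a\le1.\tag{6}$$

The second follows from the concavity of $\tanh$ on $[0,\infty)$.

### C. Upper and Lower Bounds

*Theorem 2:* For all $K$ and $r\ge1$, the Chebyshev-twisted chain is given by a name-free rule of radius $r$. On every reversible problem it satisfies

$$\Delta(Q_h)\le\log\cosh\frac{\log4K}{2r}.$$

□

*Proof:* By (3), $(z-B)h=T_r(z)\mathbf1-T_r(B)\mathbf1$. Since $\|T_r(B)\|\le1$, each entry of $T_r(B)\mathbf1$ is at most $\sqrt K$. On the other hand, $T_r(z)=\cosh(\frac12\log4K)>\sqrt K$. So Lemma 1 applies. The value $h(y)$ is a weighted sum over the paths of at most $r-1$ steps from $y$, which shows that the rule is name-free and has radius $r$. □

Row $x$ of $T_r(B)$ is supported within distance $r$ of $x$. So $K$ may be replaced by any known bound on the sizes of balls of radius $r$. For nearest-neighbor chains on a lattice of fixed dimension, the degradation is then $O((\log r)^2/r^2)$, however many states there are.

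The rule (3) uses the number $\lambda$. This can be avoided by taking about four times the radius when $\log r=o(\log K)$.

*Corollary 1:* For every $\ell\ge1$, there is a Markov rule of radius $2\ell+2$ that uses only $K$, $t^*$, and the view, and that satisfies

$$\Delta\le\log\cosh\frac{\log(4K\ell^2)}{\ell}$$

on every reversible problem. □

*Proof:* Let $z=\cosh(\ell^{-1}\log(4K\ell^2))$. For a state $v$, let $B_v$ be the restriction of $B$ to the ball of radius $\ell$ around $v$. Put $\beta_v=\|B_v\|\le1$ and $C_v=B_v/\beta_v$. The matrix $C_v$ can be computed without $\lambda$. Let $h_v=(z-C_v)^{-1}\delta_v\ge0$, extended by zero, where $\delta_v$ is the unit vector at $v$.

Since $h_v(v)\ge1/z$, we have inside the ball

$$(z-B)h_v=z(1-\beta_v)h_v+\beta_v\delta_v\ge\delta_v.$$

Next, $T_\ell(z)h_v=F_{\ell,z}(C_v)\delta_v+T_\ell(C_v)h_v$, and the first term on the right vanishes at distance $\ell$ from $v$. So the restriction of $h_v$ to that sphere has Euclidean norm at most

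$$\frac1{T_\ell(z)(z-1)}<\frac{2\ell^2}{2K\ell^2}=\frac1K.$$

It follows that $(z-B)h_v>-1/K$ outside the ball. Therefore $h=\sum_vh_v$ satisfies the hypothesis of Lemma 1. The row $Q_h(\cdot|x)$ does not involve $\lambda$, and it uses only edges between states at distance at most $2\ell+1$ from $x$. □

*Example:* The usual look-ahead $Q(y|x)\propto M(x,y)(M^{r-1}\mathbf1)(y)$ has no such guarantee. Consider a queue on $\{1,\dots,K\}$ that moves up with probability $u>1/2$ and down with probability $1-u$, staying put when a move is impossible. Let $f=-1$ on the edges that start at $K$, and $f=0$ elsewhere. Put $\beta=2\sqrt{u(1-u)}$. The row sums of the symmetrized matrix give $\lambda_\infty\le\beta$.

For $r\le K/2$, the usual look-ahead equals $P_0$ on $\{2,\dots,\lfloor K/2\rfloor\}$. Twisting the restriction of $P_0$ to this interval by its Perron eigenvector gives a test chain with $D_1=D_0=-\log\beta+o(1)$. By (4), the worst-case degradation is at least $-\log\beta-o(1)$ as $K\to\infty$. □

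We now bound the performance of all Markov rules.

*Theorem 3:* Let $q\ge2$, $L\ge1$, and $G\ge3$ be integers with $3Lq^{G+\lceil r/L\rceil}\le K$. Then

$$\Delta_{\rm rev}(K,r)\ge\log\frac{\cos(\pi/(GL))}{\cos\omega},\qquad\omega=\frac1L\arcsin\frac{q-1}{q+1}.\tag{7}$$

□

*Proof:* Take the infinite $(q+1)$-regular tree and subdivide each edge into $L$ edges. Call the original vertices *branch points*, and measure levels from one of them. Put $s=GL$ and cut the tree at level $R=s+r$. At most $3Lq^{G+\lceil r/L\rceil}$ vertices remain. Define $P_0$ and $f$ as in Lemma 3. Our family consists of all injective namings of the vertices by $\{1,\dots,K\}$.

*The eigenvalue.* Put $\theta_i=\arctan(q^{-1/2})+i\omega$ for $0\le i\le L$. Then

$$\theta_i+\theta_{L-i}=\frac\pi2,\qquad\sin\theta_0=\frac1{\sqrt{q+1}},\qquad\cos\theta_0=\sqrt{\frac q{q+1}}.\tag{8}$$

At level $gL+i$, with $0\le i\le L$, define $w=q^{-g/2}\cos\theta_i>0$. By (8), the two definitions at a branch point agree.

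At a vertex of degree two, we have $P_0w=w\cos\omega$. The same holds at a branch point other than the root, because

$$\frac{\sqrt q\sin\theta_1+q\cos\theta_1}{q+1}=\cos\theta_0\,(\sin\theta_0\sin\theta_1+\cos\theta_0\cos\theta_1)=\cos\theta_0\cos\omega.$$

At the root, $\cos\theta_1\le\cos\theta_0\cos\omega$. Hence $\lambda_\infty\le\cos\omega$.

*The test chain.* Let $\psi=w\sin(\pi j/s)$ at level $j\le s$, and $\psi=0$ beyond. Let $P$ be the chain of Lemma 3 ii).

For $0\le i<L$, say that the $(q+1)q^g$ undirected edges between levels $gL+i$ and $gL+i+1$ have *position* $i$. Put $C=(q+1)G/2$. By (5), the sums over all edges of position $i$ are

$$\sum\psi(x)\psi(y)=C\cos\frac\pi s\,\cos\theta_i\cos\theta_{i+1},\tag{9}$$

$$\sum(\psi(x)^2+\psi(y)^2)=C(\cos^2\theta_i+\cos^2\theta_{i+1}).\tag{10}$$

By (8), passing from position $i$ to $L-1-i$ replaces the cosines of $\theta_i,\theta_{i+1}$ by their sines. So the two values of (9) add up to $C\cos(\pi/s)\cos\omega$, and the two values of (10) add up to $2C$. Therefore $\rho(\psi)=\cos(\pi/s)\cos\omega$.

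*The divergence from $Q$.* Say that a directed edge has *type* $i$ if it is the $(i+1)$th edge on the way from a branch point to an adjacent branch point. Type $i$ consists of the outward edges of position $i$ and the inward edges of position $L-1-i$. By the preceding calculation, each type has probability $1/L$ under $P$.

A vertex visited by $P$ has level less than $s$, so its $r$-view is the same as in the infinite tree with $f=0$. Any two directed edges of one type are related by an automorphism of that tree. Consequently, at these vertices, the average of $Q(y|x)$ over the namings is a number $u_i$ that depends only on the type $i$ of $(x,y)$.

Since the rows of $Q$ sum to one, $u_0=1/(q+1)$ and $u_i+u_{L-i}=1$ for $0<i<L$. By concavity, the average of $E_P\log Q(X_2|X_1)$ is at most

$$\frac1L\sum_{i<L}\log u_i\le-\frac{\log(q+1)+(L-1)\log2}L=E_P\log P_0(X_2|X_1).$$

Thus Lemma 2 holds with $D_1=D_0$. By Lemma 3, the value (4) is at least $\log\rho(\psi)-2\log\cos\omega$, which is (7). □

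*Corollary 2:* Let $r\to\infty$ and $\log r=o(\log K)$. Put

$$\kappa=\frac{\log K}{2r},\qquad\gamma=\frac{\Delta_{\rm rev}(K,r)}{\log\cosh\kappa}.$$

Then $0.24\le\liminf\gamma\le\limsup\gamma\le1$. Moreover:

i) if $K^{1/r}$ tends to an integer $q\ge2$ and $K/q^r\to\infty$, then $\gamma\to1$;

ii) if $\kappa\to\infty$, then $\gamma\to1$;

iii) if $\kappa\to0$, then $\liminf\gamma\ge\big(2\arcsin(1/3)/\log2\big)^2>0.96$. □

*Proof:* The upper bound follows from Theorem 2 and (6). For the lower bounds we use (7), noting that $1/\cos\omega=\cosh(\frac12\log q)$ when $L=1$.

For i), take $L=1$ and let $G\to\infty$ slowly. For ii), take $L=1$, $G=3$, and $q=\lfloor(K/3)^{1/(r+3)}\rfloor$.

For iii), fix $\eta>0$ and take $q=2$, $G=\lceil\sqrt{\log K}\rceil$, and $L=\lceil(1+\eta)(\log2)/(2\kappa)\rceil$. The size condition holds for large $K$, since $\log L=o(\log K)$. The bound (7) is asymptotic to $\arcsin^2(1/3)/(2L^2)$, while $\log\cosh\kappa\sim\kappa^2/2$. Let $\eta\to0$.

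By passing to subsequences, it remains to treat $\kappa\to\kappa_0\in(0,\infty)$. We can fix $q$ and $L$, with $L=1$ or $q=2$, so that $\kappa_0/2\le(\log q)/(2L)<\kappa_0$. Let $G\to\infty$ slowly. Then (7) tends to $-\log\cos\omega$. If $L=1$, this is at least $\frac14\log\cosh\kappa_0$ by (6). If $q=2$, it is at least $\omega^2/2\ge0.96\,\kappa_0^2/8\ge0.24\log\cosh\kappa_0$. □

A name-free rule cannot detect that two paths end at the same state. We can therefore replace the tree by a graph with any real growth rate, and this gives the exact constant.

*Theorem 4:* If $r\to\infty$ and $\log r=o(\log K)$, then

$$\Delta^\circ_{\rm rev}(K,r)=(1+o(1))\log\cosh\frac{\log K}{2r}.$$

□

*Proof:* The upper bound follows from Theorem 2 and (6). For the lower bound, fix $0<\eta<1/2$ and put

$$\kappa'=(1-2\eta)\kappa,\quad q=e^{2\kappa'},\quad d=\lceil(1+q)r^2\rceil,\quad s=\lceil\eta r\rceil,\quad R=s+r.$$

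Let $e_j=\lceil dq^j\rceil$ for $0\le j<R$, and $e_{-1}=e_R=0$. Place $N_j=e_{j-1}+e_j\ge d$ vertices in level $j$. There are at most $4Rdq^R$ vertices, which is less than $K$ for large $K$.

We connect the levels in order. Each vertex of level $j$ in turn completes its degree to $d$ by taking the next vertices of level $j+1$ in a fixed cyclic order. Inductively, this uses $de_j$ undirected edges, and gives each vertex of level $j+1$ at most $\lceil de_j/N_{j+1}\rceil\le d$ of them. The result is a simple $d$-regular graph. Define $P_0$ and $f$ as in Lemma 3.

At a vertex of level $j<R$, the fraction of neighbors in level $j-1$ is at most $\frac1{1+q}+\frac2d$. Hence $w=q^{-j/2}$ satisfies

$$P_0w\le\Big(\frac{2\sqrt q}{1+q}+\frac{2\sqrt q}d\Big)w\le\frac{1+r^{-2}}{\cosh\kappa'}\,w.\tag{11}$$

Let $\psi=q^{-j/2}\sin(\pi j/s)$ at level $j\le s$, and $\psi=0$ beyond. From $dq^j\le e_j\le(1+r^{-2})dq^j$ and (5),

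$$\rho(\psi)\ge\frac{\cos(\pi/s)}{(1+r^{-2})\cosh\kappa'}.\tag{12}$$

Since $r\to\infty$ and $r\kappa'\to\infty$, we have $r^{-2}=o(\log\cosh\kappa')$. If the graph is disconnected, we keep a component on which (12) holds. That component reaches level $R$, because the factor in (11) is less than one.

From a vertex of level less than $s$, every step of every path of length $r$ has probability $1/d$ in both directions and $f=0$. A name-free rule must therefore choose $Q(\cdot|x)=P_0(\cdot|x)$ there. So $D_1=D_0$, and Lemmas 2 and 3 give

$$\Delta^\circ_{\rm rev}(K,r)\ge\log\cosh\kappa'+\log\cos\frac\pi s-\frac3{r^2}=(1-o(1))\log\cosh\kappa'.$$

Apply (6) and let $\eta\to0$. □

## IV. Look-Ahead Without Reversibility

For general problems, the value of look-ahead depends on whether the simulation has memory.

*Theorem 5:* For all $K$ and all $m\ge r\ge1$, we have $\Delta_m(K,r)\le(\log K)/r$. If also $K\to\infty$ and $\log m=o(\log K)$, then

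$$\Delta_m(K,r)=(1+o(1))\frac{\log K}r.$$

□

*Proof:* For the upper bound, we generate the path in blocks of $r$ steps. Let $K_x\le K$ be the number of states reachable from $x$ in exactly $r$ steps, and put

$$Q(y_1,\dots,y_r|y_0)=\frac1{K_{y_0}}\,\frac{\prod_{j=1}^rM(y_{j-1},y_j)}{M^r(y_0,y_r)}.\tag{13}$$

Thus the endpoint is uniform, and the path to it is a twisted bridge. The conditional probabilities of (13) form a rule of radius $r$ and order $r$.

The sum of $(\prod M)^2/Q$ over the blocks from $x$ to $y$ is $K_xM^r(x,y)^2$. A sum of squares of nonnegative terms is at most the square of their sum. So for $n-1=kr$, the sum in (1) is at most

$$K^k\max_x\big((M^{kr}\mathbf1)(x)\big)^2=O(K^{n/r}\lambda^{2n}).$$

An incomplete last block contributes a bounded factor. This proves the upper bound.

For the lower bound, let $G=(m+2)\lceil\log K\rceil$ and $W=\lfloor K/(Gr)\rfloor$. Take states $z_1,\dots,z_G$, and put $z_{G+1}=z_1$. From each $z_g$ there start $W$ otherwise disjoint directed paths of $r$ edges, among which $P_0$ chooses uniformly. One of them ends at $z_{g+1}$. Each of the others ends at its own *dead end*, from which a single edge with $f=-1$ leads to $z_1$. All other edges have $f=0$. There are $GWr\le K$ states, and our family consists of all their namings.

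The only cycle with $f=0$ is the one through $z_1,\dots,z_G$. Let $P$ run around it. Then $D_0=-\log\lambda_\infty=(\log W)/r$.

Suppose that $P$ is at $z_g$, with $m+2\le g\le G-1$. Each of the last $m$ states is at distance at least $r$ from $z_1$, from $z_{g+1}$, and from every dead end. Apart from the names, their views are therefore unchanged when the $W$ paths out of $z_g$ are permuted. So the probability that $Q$ gives to the correct path has average $1/W$, and its negative logarithm has average at least $\log W$.

Every other step contributes a nonnegative amount to $D(P\|Q)$, and a finite average of upper limits is at least the upper limit of the averages. Hence Lemma 2 gives

$$\Delta_m(K,r)\ge\frac{G-m-2}{Gr}\log W=(1-o(1))\frac{\log K}r.$$

□

For $r=1$, (13) is the Markov rule that chooses a successor uniformly. The next theorem shows that no Markov rule of radius $K^{o(1)}$ has an asymptotically better guarantee.

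*Theorem 6:* If $K\to\infty$ and $\log r=o(\log K)$, then

$$\Delta_{\rm Mar}(K,r)=(1+o(1))\log K.$$

□

*Proof:* The uniform rule gives $\Delta_{\rm Mar}(K,r)\le\log K$. For the lower bound, put

$$S=r\lceil\log K\rceil,\qquad k=\Big\lceil\sqrt{\frac{\log K}{\log S}}\,\Big\rceil,\qquad\ell=\Big\lfloor\frac1S\Big(\frac K{S+2}\Big)^{1/k}\Big\rfloor.$$

Then $k\to\infty$, $k\log S=o(\log K)$, and $k\log\ell\sim\log K$. By the pigeonhole principle, there is a set $U\subset\{0,\dots,\ell-1\}^k$ of vectors of equal Euclidean length with $|U|\ge\ell^{k-2}/k$. Hence $\log|U|\sim\log K$.

Let $\Gamma=(\mathbb Z/S\ell\mathbb Z)^k$. The states are a hub $o$ and layers $0,\dots,S$, each a copy of $\Gamma$. There are at most $K$ of them, and we fix their names. From $o$, the chain $P_0$ moves to a uniform point of layer 0. From the point $u$ of layer $i<S$, it moves to $u+v$ in layer $i+1$, with $v$ uniform in $U$. From layer $S$ it returns to $o$.

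Our family is indexed by $(a,b)\in U\times\Gamma$. We put $f=-1$ on the edges out of $o$, except the one to $b$, and on the edges into $o$, except the one from $b+Sa$. All other edges have $f=0$.

Suppose that $v_1+\dots+v_S=Sa$ in $\Gamma$, with all $v_i\in U$. Both sides have coordinates in $[0,S\ell)$, so the equality holds in $\mathbb Z^k$. The strict convexity of the Euclidean ball then forces $v_1=\dots=v_S=a$.

Now consider one tour from $o$ back to $o$. It has length $S+2$. It enters at $b$ with probability $|\Gamma|^{-1}$, leaves at $b+Sa$ with probability $|\Gamma|^{-1}$, and does both with probability $|\Gamma|^{-1}|U|^{-S}$. So the law of the sum of $f$ over a tour does not depend on $(a,b)$. Its moment generating function is $\lambda_t^{S+2}$, and hence $\lambda_t$ is common to the family.

The only cycle with $f=0$ is $o,b,b+a,\dots,b+Sa,o$. Let $P$ run around it, so that $D_0=-\log\lambda_\infty$.

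For $r\le i\le S-r$, the views from layer $i$ contain no edge at $o$. The rows of $Q$ in that layer are therefore the same throughout the family. For uniform $(a,b)$, the step $a$ is independent of the position $b+ia$. So the average of $-\log Q(b+(i+1)a\,|\,b+ia)$ is at least $\log|U|$. Lemma 2 now gives

$$\Delta_{\rm Mar}(K,r)\ge\frac{S-2r+1}{S+2}\log|U|=(1-o(1))\log K.$$

□

## V. Conclusion

We bounded how closely the optimality of the TMC can be approached with a look-ahead of radius $r=K^{o(1)}$. For general problems, such a look-ahead gives a simulation Markov chain no asymptotic gain in the worst case. With a clock and a memory of $r$ steps, it divides the degradation by $r$. For reversible problems and $r\to\infty$, Chebyshev twisting is asymptotically optimal among name-free rules, and optimal up to a constant factor among all Markov rules.

Two questions are not settled here. One is the exact constant for arbitrary Markov rules outside cases i) and ii) of Corollary 2. The other is how much memory can help in reversible problems.
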